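# Block-sparse Recovery without the Blocks: Kernel Block RIP under an Unknown Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The *kernel block restricted isometry property (KB-RIP)* of Garg and Khandekar allows the columns inside a block to be arbitrarily ill-conditioned, and their algorithms use the blocks to undo this. We ask what can be done when a matrix has the property but its blocks are not revealed. With known blocks, KB-RIP of order $O(s)$ suffices to recover $s$-block-sparse vectors. With unknown blocks of size at most $d$ and isometry constant $\delta$, we show that no decoder succeeds at order $\delta^2sd$. On the other hand, for every $\delta<1$, a deterministic polynomial-time algorithm succeeds at order $O(sd)+d^{O(\log d)}$. For large $s$, hiding the blocks therefore costs a factor $\Theta(d)$. A simpler algorithm succeeds at order $O(sd^4)$ when $\delta<1/\sqrt2$. None of these orders depends on a condition number.

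## 1 Introduction

Suppose that we observe $y=\Phi x^*+e$, where $\Phi\in\Re^{m\times n}$ is known and $\|e\|_2\le\epsilon$. The columns of $\Phi$ are partitioned into blocks of size at most $d$, and $x^*$ is *$s$-block-sparse*: it vanishes outside $s$ of the blocks. The goal is to estimate $x^*$.

Garg and Khandekar [7] observed that columns in a common block tend to be strongly correlated, which ruins both the usual RIP [4] and the block RIP [6]. Their KB-RIP constrains only the interaction between different blocks. Under it, the group lasso with kernels $\Phi_i^\top\Phi_i$ recovers $x^*$, however badly each block is conditioned.

This guarantee depends on knowing the partition. In feature selection, however, the groups of related features are often unknown. A block can contain a near-dependency among all of its columns although every pair of them is almost orthogonal, and searching over all candidate blocks takes time $n^{\Theta(d)}$. This leads to our question.

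> *Is it enough that some partition satisfies KB-RIP, or must the decoder be told which one?*

In this paper we show that existence is enough, and we determine the cost. There can be many valid partitions, so we do not try to identify the true one. Our first algorithm merges columns only when every valid partition keeps them together, and then runs the group lasso. Our second algorithm optimizes over a convex set of fractional partitions. It matches our lower bound up to a constant factor once $s\ge d^{c\log d}$, for a constant $c$.

Section 2 gives definitions, related work and two lemmas. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The main proofs are in the supplementary material after the references.

## 2 Preliminaries and Related Work

### 2.1 Kernel block RIP and admissible partitions

For $U\subseteq[n]$, let $x_U$ be $x$ with its entries outside $U$ set to zero, let $\mathbf 1_U$ be the indicator vector, and let $M_U$ be the principal submatrix of a square matrix $M$. We write $\circ$ for the entrywise product, $\|M\|$ and $\|M\|_*$ for the operator and nuclear norms, and $\|x\|_M=(x^\top Mx)^{1/2}$. The notation $M\approx_cQ$ means $c^{-1}Q\preceq M\preceq cQ$.

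Let $G=\Phi^\top\Phi$. Given a partition $\mathcal B$ of $[n]$, let $D$ be $G$ with all entries between different blocks set to zero. Thus
$$\|x\|_D^2=\sum_{B\in\mathcal B}\|\Phi x_B\|_2^2 .$$
The penalty of [7], also known as the standardized group lasso [17], is
$$\|x\|_{\mathcal B}=\sum_{B\in\mathcal B}\|\Phi x_B\|_2 .$$

**Definition 2.1 (Admissible partition)** *A partition $\mathcal B$ is $(d,t,\delta)$-admissible for $\Phi$ if each block consists of at most $d$ linearly independent columns and*
$$(1-\delta)\|x\|_D^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_D^2\qquad\text{for all $t$-block-sparse }x. \tag{1}$$

Condition (1) is KB-RIP of *order* $t$, written $\delta_t^{\mathcal B}\le\delta$ in [7]. Admissibility and both norms are invariant under invertible changes of variables within blocks [7, Lemma 2.2].

Throughout, $2\le d\le n$, the number $\delta\in(0,1)$ is fixed, and
$$\kappa=\frac{1+\delta}{1-\delta},\qquad c_0=\frac4{\sqrt{1-\delta}} .$$
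Implied constants depend only on $\delta$. Polynomial time means polynomial in the bit length of the input, with an exponent that does not depend on $s$ or $d$. Matrix roots are computed, and convex programs are solved by the ellipsoid method [9], to polynomially many bits.

The next lemma is the standard argument of [4, 6].

**Lemma 2.1** *Let $\mathcal B$ be $(d,t,\delta)$-admissible with $t\ge2$, and let $S$ be a union of at most $t/2$ blocks, possibly empty. Then every $h\in\Re^n$ satisfies*
$$\|h\|_D\le c_0\left(\|\Phi h\|_2+\|h_{S^c}\|_{\mathcal B}/\sqrt t\right).$$

*Proof.* Sort the blocks outside $S$ by decreasing $\|\Phi h_B\|_2$, and collect them into consecutive groups $T_1,T_2,\dots$ of $\lfloor t/2\rfloor\ge t/3$ blocks. Then
$$\sigma:=\sum_{j\ge2}\|h_{T_j}\|_D\le\sqrt{3/t}\,\|h_{S^c}\|_{\mathcal B}.$$
By (1), $\sqrt{1-\delta}\,\|h_{S\cup T_1}\|_D\le\|\Phi h\|_2+\sqrt{1+\delta}\,\sigma$. The claim follows from $\|h\|_D\le\|h_{S\cup T_1}\|_D+\sigma$ and $\sqrt3(1+\sqrt\kappa)\le c_0$. ∎

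### 2.2 Failure of correlation clustering

The closest earlier method is that of Bühlmann, Rütimann, van de Geer and Zhang [3]. They merge clusters of columns until all canonical correlations between clusters fall below a threshold, and then apply the penalty above. For groups of comparable size, their sufficient condition for recovery [3, Theorem 4.1] requires these correlations to be $O(1/s)$. KB-RIP allows them to be constant, and then, as noted in [12], such clustering can fail.

For a concrete case, take $G=P\otimes Q$, where both factors have unit diagonal. Let $P$ be tridiagonal with off-diagonal entries $\delta/2$. Let $Q$ be $d\times d$ with off-diagonal entries $-(1-\eta)/(d-1)$, where $d>1+2/\delta$ and $\eta>0$ is tiny. The copies of $Q$ form an admissible partition of every order, and each has the eigenvalue $\eta$. A threshold of at least $\delta/2$ is met by the singletons, so it misses every near-dependency. A smaller threshold produces clusters that run through all the blocks.

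### 2.3 Sparse regression with ill-conditioned designs

General sparse solvers lose a factor linear in the restricted condition number [2], and under a complexity hypothesis this exponent cannot be improved [15]. In our setting that number is unbounded.

Kelner, Koehler, Meka and Rohatgi remove the dependence for several classes of Gaussian designs:

- a given dependency graph of small treewidth [11];
- a known covariance with few outlying eigenvalues [12];
- an unknown covariance that a diagonal rescaling makes well-conditioned apart from a low-rank term [13].

The sample bounds for the last two classes grow linearly with the number of outlying eigenvalues or the rank, which can be $\Omega(n)$ here. We know of no earlier polynomial-time guarantee under KB-RIP with a constant $\delta$ and unknown blocks of growing size.

### 2.4 Nearly orthogonal summands

Nuclear norms have been used to adapt the lasso to correlated columns [8] and to separate exactly independent subspaces [16]. We use them through the following inequality. Call two subspaces *$\gamma$-orthogonal* if $|u^\top v|\le\gamma\|u\|_2\|v\|_2$ for all $u$ in the first and $v$ in the second.

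**Lemma 2.2** *If the column spaces of $Y_1$ and $Y_2$ are $\gamma$-orthogonal, and so are their row spaces, then*
$$\|Y_1+Y_2\|_*\ge\|Y_1\|_*+(1-2\gamma^2)\|Y_2\|_* .$$

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $Y_1$. Deleting the off-diagonal blocks of a $2\times2$ block matrix does not increase its nuclear norm, so
$$\|Y_1+Y_2\|_*\ge\|Y_1+PY_2Q\|_*+\|(I-P)Y_2(I-Q)\|_* .$$
We have $\|PY_2Q\|_*\le\gamma^2\|Y_2\|_*$. On the column space of $Y_2$, the map $I-P$ retains at least a fraction $\sqrt{1-\gamma^2}$ of every length, and the same holds for $I-Q$ on the row space. Hence the last term is at least $(1-\gamma^2)\|Y_2\|_*$. ∎

The coefficient of $\|Y_1\|_*$ is exactly one. This will force a minimizer to vanish outside a single unknown block.

## 3 Our Results

In Theorems 3.1 and 3.2, $\mathcal B$ is any $(d,t,\delta)$-admissible partition, $x^*$ is $s$-block-sparse with respect to $\mathcal B$, and $\|y-\Phi x^*\|_2\le\epsilon$. The algorithms receive $\Phi,y,\epsilon,s,d,\delta$ and nothing else.

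### 3.1 Group lasso with computed blocks

Let $p=4$ if $\delta<1/\sqrt2$, and $p=5\log_5\kappa-1$ otherwise. Put
$$L=(2d)^p,\qquad\beta=5/(p+1)\le1 .$$
We call the parts of the computed partition *clusters*, to distinguish them from the unknown blocks.

**Algorithm 1** *Safe Merging*

Start with the partition $\mathcal C$ into singletons, and repeat:

1. Form $A$ from $\Phi$ by replacing the columns of each cluster with an orthonormal basis of their span.
2. For each $i\in[n]$, run $\lceil8L\rceil$ Frank–Wolfe steps, starting at $e_i$, on
$$\min\{\|Az\|_2^2:\ z_i=1,\ \|z-e_i\|_1\le d\}.$$
3. If no run ends with $\|Az\|_2^2\le4d^2/L$, output $\mathcal C$ and stop. Otherwise fix such a pair $(i,z)$.
4. Let $C$ be the cluster containing $i$, let $U$ be the union of the clusters meeting the support of $z$, and let $M=((A^\top A)_U)^\beta$. Solve
$$\min_{w\in\Re^U}\ \|M^{1/2}\operatorname{diag}(w)M^{-1/2}\|_*\quad\text{subject to }w_j=1\text{ for all }j\in C. \tag{2}$$
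5. Merge $C$ with the cluster containing an index $j\in U\setminus C$ that maximizes $|w_j|$.

The search in Step 2 resembles the one used for rescaling in [13]. The near-dependency that it finds may involve many blocks. Program (2) extracts from it a pair of clusters that must share a block.

**Theorem 3.1 (Safe merging)** *If $t\ge9L$, then Algorithm 1 runs in polynomial time, its output $\mathcal C$ refines $\mathcal B$, and*
$$\|x\|_{\mathcal B}\le\|x\|_{\mathcal C}\le\sqrt L\,\|x\|_{\mathcal B}\qquad\text{for all }x\in\Re^n. \tag{3}$$
*If $t\ge4c_0^2sL$, then every solution $\hat x$ of*
$$\min\ \sum_{C\in\mathcal C}\|\Phi x_C\|_2\quad\text{subject to}\quad\|y-\Phi x\|_2\le\epsilon$$
*satisfies $\|\hat x-x^*\|_D\le4c_0\epsilon$. In particular, $\hat x=x^*$ when $\epsilon=0$.*

Since $\mathcal C$ is computed from $\Phi$ alone, it refines all admissible partitions at once. For $\delta<1/\sqrt2$, a range that includes all the constants used in [7], the required order is $O(sd^4)$.

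### 3.2 Recovery at the optimal order

A partition is encoded by the matrix $X^*=\sum_B\mathbf 1_B\mathbf 1_B^\top$, and $D=X^*\circ G$. So KB-RIP is a system of *linear* inequalities in $X^*$, and it can be relaxed.

Our preprocessing, given in Section B, runs Algorithm 1 and changes variables so that $\Phi$ becomes the final matrix $A$. It then computes a family $\mathcal U$ of $n$ sets, each containing $d^{O(\log d)}$ columns. It also computes a matrix $Z\succeq0$ such that $Z_B\approx_KD_B^{-1}$ for every unknown block $B$, where $K=144c_0^2$. Define the set of *fractional partitions*
$$\mathcal X=\Big\{X\succeq0:\ (X\circ G)_U\preceq\tfrac2{1-\delta}\,G_U\ \text{ for all }U\in\mathcal U\Big\}$$
and the two norms
$$N(z)=\max_{X,X'\in\mathcal X}\big\|(X\circ G)^{1/2}\operatorname{diag}(z)\,(X')^{1/2}\big\|_*,$$
$$N'(a)=\max_{X,X'\in\mathcal X}\big\|(X\circ G)^{1/2}\operatorname{diag}(a)\,(X'\circ Z)^{1/2}\big\|_* .$$

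The norm $N$ replaces the unknown penalty $\|\cdot\|_{\mathcal B}$. Multiplication by a vector $a$ with small $N'(a)$ replaces the block thresholding step of [7].

**Algorithm 2** *Blind Block Recovery*

Run the preprocessing. Set $x\leftarrow0$ and $\rho\leftarrow c_0(\|y\|_2+\epsilon)$. In each iteration:

1. Find $a,z\in\Re^n$ satisfying the convex constraints
$$aa^\top\in\mathcal X,\quad N'(a)\le K^2sd,\quad N(z)\le K\sqrt{sd}\,\rho,\quad\|y-A(a\circ x+z)\|_2\le\epsilon. \tag{4}$$
2. Set $x\leftarrow a\circ x+z$ and $\rho\leftarrow\rho/2+2c_0\epsilon$.

Output $x$ in the original variables.

**Theorem 3.2 (Blind recovery)** *For every $\delta<1$ there is a constant $c_1$ with the following property. If*
$$t\ge c_1\big(sd+d^{\,c_1\log d}\big),$$
*then $j$ iterations of Algorithm 2 take time polynomial in $j$ and the input length, and yield*
$$\|x-x^*\|_D\le c_0\big(4\epsilon+2^{-j}\|y\|_2\big).$$
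*Moreover, $\|z\|_{\mathcal B}\le N(z)\le K\sqrt d\,\|z\|_{\mathcal B}$ for all $z\in\Re^n$.*

The factor $\sqrt d$ is the best possible for a norm computed from $\Phi$ alone. For $\Phi=I$, the singletons and a partition into blocks of size $d$ are both admissible, and their penalties differ by that factor.

### 3.3 A matching lower bound

**Theorem 3.3** *Let $t\le\delta^2sd$. There are $\Phi$ and $y\ne0$ such that every decoder, whatever its running time, has error $\|\hat x-x^*\|_D\ge\|y\|_2/\sqrt2$ for some $(d,t,\delta)$-admissible partition and some $s$-block-sparse $x^*$ with $\Phi x^*=y$.*

With the blocks known, Lemma 2.1 shows that the group lasso succeeds at order $O(s)$. With the blocks hidden and $s\ge d^{\,c_1\log d}$, Theorems 3.2 and 3.3 show that order $\Theta(sd)$ is necessary and sufficient. In that range, unlimited computation saves at most a constant factor.

## 4 Examples

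### 4.1 Correlated Gaussian designs

Let the rows of $\Phi$ be independent $N(0,\Sigma/m)$ vectors, with $\Sigma\succ0$ unknown. Suppose that
$$(1-\delta_0)\Sigma'\preceq\Sigma\preceq(1+\delta_0)\Sigma'$$
for a fixed $\delta_0<\delta$, where $\Sigma'$ is the block-diagonal part of $\Sigma$ for an unknown partition into blocks of size at most $d$.

The singular values of an $m\times\ell$ standard Gaussian matrix, $\ell\le m$, lie within $\sqrt\ell+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [5]. Apply this to each of the at most $n^t$ unions of $t$ blocks. With $m=O(t(d+\log n))$ rows, with high probability, $\|\Phi x\|_2^2/x^\top\Sigma x$ is within any prescribed constant of one for all nonzero $t$-block-sparse $x$. The partition is then $(d,t,\delta)$-admissible. The implied constant here also depends on $\delta_0$.

For $\delta_0<1/\sqrt2$, Theorem 3.1 therefore gives polynomial-time recovery from $O(sd^4(d+\log n))$ samples. The covariance may have $\Omega(n)$ arbitrarily small eigenvalues, together with constant correlations between blocks.

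### 4.2 The limit of safe merging

Let $d=2^r$, $n=2d$, and
$$G=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}^{\otimes(r+1)}.$$
Index the columns by $\{0,1\}^{r+1}$ and split them according to any one bit. The corresponding $D$ replaces one tensor factor by $I$, so this partition is $(d,t,\delta)$-admissible for every $t$. Only the partition $\mathcal C$ into singletons refines all $r+1$ of these partitions.

Let $\mathcal B$ be the split by the first bit, and let $v=(1,0)\otimes(1,-1)^{\otimes r}$. Then $\|v\|_{\mathcal C}=d$ and $\|v\|_{\mathcal B}^2=(2-2\delta)^r$, so
$$\|v\|_{\mathcal C}^2/\|v\|_{\mathcal B}^2=d^{\,1+\log_2(1/(1-\delta))}.$$
Thus the exponent $p$ in (3) is optimal up to an absolute constant factor. The example also shows that a common refinement cannot attain the distortion $O(\sqrt d)$ of the norm $N$.

## 5 Conclusions

KB-RIP guarantees efficient and stable recovery even when the blocks are unknown and arbitrarily ill-conditioned. For $s\ge d^{\,c_1\log d}$, hiding the blocks raises the required order from $\Theta(s)$ to $\Theta(sd)$.

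For smaller $s$, a gap remains between the lower bound $\Omega(sd)$ and the polynomial-time bounds $O(sd^p)$ and $O(sd)+d^{O(\log d)}$. We do not know whether the additive term can be made polynomial in $d$. We have not optimized the constants or running times, and we report no experiments.

# Supplementary Material

## A Proof of Theorem 3.1

We show by induction that $\mathcal C$ always refines $\mathcal B$. Suppose it does at the start of a round. Step 1 is then a change of variables within blocks, so $\mathcal B$ is admissible for $A$. In this section $G$ and $D$ refer to $A$. The columns of $A$ have unit length, so $D\preceq dI$.

**The search.** After $k$ Frank–Wolfe steps, the objective exceeds its minimum by at most $2C_f/(k+2)$, where $C_f$ is the curvature constant [10, Theorem 1]. Here $C_f$ is twice the maximum of $\|A(z-z')\|_2^2$ over feasible $z,z'$, so $C_f\le8d^2$. Each run therefore ends within $2d^2/L$ of its optimum.

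Each step adds at most one index to the support. Hence the set $U$ in Step 4 meets at most $\lceil8L\rceil+1\le t$ blocks, and
$$0\prec(1-\delta)D_U\preceq G_U\preceq(1+\delta)D_U\preceq2dI. \tag{5}$$

Write $F(w)$ for the objective of (2), and let $B$ be the block containing $C$.

**The value at $\mathbf 1_C$ is large.** The nuclear norm dominates the operator norm, so $F(\mathbf 1_C)\ge\|z_C\|_M/\|z\|_M$. By (5), $M\succeq(2d)^{\beta-1}G_U$. Since the columns in $C$ are orthonormal and $z_i=1$, this gives $\|z_C\|_M^2\ge(2d)^{\beta-1}$.

Hölder's inequality in an eigenbasis of $G_U$, together with $\|z\|_2\le2d$, gives
$$\|z\|_M^2\le\|Az\|_2^{2\beta}\,\|z\|_2^{2(1-\beta)}\le(2d)^2L^{-\beta}.$$
Because $\beta(p+1)=5$, we conclude that
$$F(\mathbf 1_C)\ge2d. \tag{6}$$

**Leaving $B$ increases the value.** Let $J$ be the diagonal matrix with entries $+1$ on $B\cap U$ and $-1$ on $U\setminus B$. It commutes with $D_U$, so (5) gives $JG_UJ\preceq\kappa G_U$. The map $Y\mapsto Y^\beta$ is operator monotone for $0<\beta\le1$ (the Löwner–Heinz theorem), so $JMJ\preceq\kappa^\beta M$. Inverting and conjugating by $J$ gives $JM^{-1}J\preceq\kappa^\beta M^{-1}$.

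Apply these two inequalities to $u\pm v$, where $u$ is supported on $B\cap U$, $v$ is supported on $U\setminus B$, and both have unit length in the relevant norm. For each choice of sign in the exponent, we find that $M^{\pm1/2}\Re^{B\cap U}$ and $M^{\pm1/2}\Re^{U\setminus B}$ are $\gamma$-orthogonal, with
$$\gamma=\frac{\kappa^\beta-1}{\kappa^\beta+1}.$$
If $\delta<1/\sqrt2$, then $\gamma=\delta$. Otherwise $\kappa^\beta=5$ and $\gamma=2/3$. In both cases $\gamma<1/\sqrt2$, and Lemma 2.2 gives
$$F(w)\ge F(w_B)+(1-2\gamma^2)F(w_{U\setminus B})\qquad\text{for all }w. \tag{7}$$

The matrix $M^{1/2}\operatorname{diag}(\mathbf 1_{B\cap U})M^{-1/2}$ is a projection of rank at most $d$ whose range and kernel are $\gamma$-orthogonal. Its norm is at most $(1-\gamma^2)^{-1/2}<\sqrt2$, so
$$F(\mathbf 1_{B\cap U})\le\sqrt2\,d. \tag{8}$$

**The merge is safe.** If $w$ is feasible for (2), so is $w_B$. By (7), every minimizer vanishes outside $B$. By (6) and (8), no minimizer equals $\mathbf 1_C$. Thus Step 5 merges $C$ with another cluster inside $B$.

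An approximate minimizer also suffices. Let $\chi$ be the condition number of $M^{1/2}$, and let $w$ be feasible and optimal to within $\xi=(1-2\gamma^2)/(10n\chi)$. Eigenvalues are bounded by the nuclear norm, so (7) gives
$$|w_j|\le F(w_{U\setminus B})\le\frac1{10n\chi}\qquad\text{for }j\notin B.$$
On the other hand,
$$n\chi\max_{j\notin C}|w_j|\ge F(w-\mathbf 1_C)\ge(2-\sqrt2)d-\xi\ge1 .$$
So the largest entry outside $C$ still lies in $B$. The number $\log\chi$ is polynomial in the input length, and there are at most $n-1$ merges. Hence the algorithm runs in polynomial time.

**At termination.** Every program in Step 2 now has optimum greater than $2d^2/L$. Let $v\ne0$ be supported in one block, and scale it so that $v_i=\|v\|_\infty=1$ for some $i$. Then $v$ is feasible for the $i$-th program and $\|v\|_1\le d$. Therefore
$$\|v\|_2\le\|v\|_{\mathcal C}\le\|v\|_1\le\sqrt L\,\|Av\|_2. \tag{9}$$
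Summing over blocks gives the upper bound in (3). The lower bound is the triangle inequality.

**Recovery.** Let $S$ be the union of the blocks supporting $x^*$, and let $h=\hat x-x^*$. Since $S$ is a union of clusters and $\|\hat x\|_{\mathcal C}\le\|x^*\|_{\mathcal C}$,
$$\|h_{S^c}\|_{\mathcal B}\le\|h_{S^c}\|_{\mathcal C}\le\|h_S\|_{\mathcal C}\le\sqrt{sL}\,\|h\|_D .$$
For $t\ge4c_0^2sL$, Lemma 2.1 gives $\|h\|_D\le2c_0\epsilon+\frac12\|h\|_D$. ∎

## B The Preprocessing for Theorem 3.2

We need to certify matrix inequalities on blocks that we cannot see. We will construct a graph of small degree in which it is enough to check them on balls of radius $O(\log d)$.

Let $A$ be the final matrix of Algorithm 1. By (9), its block-diagonal Gram matrix has eigenvalues in $[1/L,d]$. In Lemmas B.1–B.3 we fix $\lambda\in[0,d]$, and $G$, $D$ and $\|\cdot\|_{\mathcal B}$ refer to $A$ stacked on top of $\sqrt\lambda I$. This adds $\lambda I$ to both $G$ and $D$. So $\mathcal B$ remains admissible, and
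$$L^{-1}I\preceq D\preceq LI .$$

Put $K_0=9c_0^2$, so that $K=16K_0$, and put $\tau=(KL)^{-2}$. A *$c$-preconditioner* is a matrix $Z\succeq0$ whose rows have $\ell_1$ norm at most $L^2$ and which satisfies $Z_B\approx_cD_B^{-1}$ for every block $B$.

**The graphs.** For symmetric $Z,Z'$ obeying this row bound, let $H(Z,Z')$ be the graph on $[n]$ that joins $i\ne j$ when
$$\max(|G_{ij}|,|Z_{ij}|,|Z'_{ij}|)\ge\tau .$$
Write $H(Z)=H(Z,Z)$.

Each of $Z$ and $Z'$ contributes at most $L^2/\tau$ neighbors to a vertex. For any set $T\not\ni i$ of at most $t$ indices,
$$\sum_{j\in T}G_{ij}^2\le\|(A^\top A)_T\|\le2d .$$
So $G$ contributes at most $2d/\tau^2$ neighbors, provided that $t>2d/\tau^2$. All degrees are then $d^{O(1)}$.

Lemma B.2 will fix a radius $R=O(\log d)$. We take $c_1$ large enough that $t$ exceeds $2d/\tau^2$, $L^8$, and the resulting bound $d^{O(\log d)}$ on the size of a ball of radius $2R$.

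In the next two lemmas, $Z$ is a $2K$-preconditioner, $H$ is a graph containing $H(Z)$, and $B$ is a block. A matrix indexed by $B$ is *$r$-local* if its $(i,j)$ entry vanishes whenever the distance from $i$ to $j$ in $H$ exceeds $r$. We write $\widetilde M$ for $M$ with its entries at distinct non-adjacent pairs set to zero.

**Lemma B.1** *Let $r=2\lceil9K^2\rceil$. There are $r$-local symmetric matrices $Y_+\approx_2D_B$ and $Y_-\approx_2D_B^{-1}$.*

*Proof.* Passing from $D_B,Z_B$ to $\widetilde D_B,\widetilde Z_B$ changes each matrix by at most $d\tau\le1/(K^2L)$ in norm. Their least eigenvalues are at least $1/L$ and $1/(2KL)$, respectively. Thus $Y_+:=\widetilde D_B$ satisfies $Y_+\approx_{1.1}D_B$, and $\widetilde Z_B\approx_{3K}Y_+^{-1}$.

Let $P=\widetilde Z_B/(3K)$, and define
$$Y_-=\sum_{0\le j<r/2}(I-PY_+)^jP .$$
This matrix is $r$-local, and
$$Y_+^{1/2}Y_-Y_+^{1/2}=I-\big(I-Y_+^{1/2}PY_+^{1/2}\big)^{r/2}.$$
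The eigenvalues of $Y_+^{1/2}PY_+^{1/2}$ lie in $[1/(9K^2),1]$, so those of the right side lie in $[1-1/e,1]$. Hence $Y_-\approx_2D_B^{-1}$. ∎

The next proof takes logarithmically many powers of a local operator, in the spirit of the spectral arguments in [1].

**Lemma B.2 (From balls to blocks)** *There is $R=O(\log d)$, depending only on $d$ and $\delta$, with $R\ge r$ and the following property. Let $Q$ be $D_B$ or $D_B^{-1}$. Let $M$ be a symmetric matrix indexed by $B$ whose entries at distinct non-adjacent pairs have absolute value at most $K_0\tau$. Suppose that*
$$K_0^{-1}u^\top Qu\le u^\top Mu\le K_0\,u^\top Qu$$
*for every $u\in\Re^B$ supported in a ball of radius $R$. Then $M\approx_KQ$.*

*Proof.* By Lemma B.1, there is $E\approx_2Q$ such that $E^{-1}$ is $r$-local. Its eigenvalues lie in $[1/(2L),2L]$, and
$$\|M-\widetilde M\|\le dK_0\tau\le\lambda_{\min}(E)/(128K_0). \tag{10}$$
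Put $\ell=1/(3K_0)$ and $b=3K_0$. Every $u$ supported in a ball of radius $R$ then satisfies $\ell\|u\|_E^2\le u^\top\widetilde Mu\le b\|u\|_E^2$.

Let
$$T=E^{-1}\widetilde M-\frac{b+\ell}2I,\qquad\theta=\frac{b-\ell}2 .$$
The matrix $T$ is $(r+1)$-local, and $ET$ is symmetric. By polarization,
$$|u^\top ETv|\le\theta\|u\|_E\|v\|_E$$
whenever $u$ and $v$ are supported in a common ball of radius $R$.

Let $q=O(\log d)$ be the least positive integer with $(2L\sqrt d)^{1/q}\le1+\ell/b$, and set $R=(r+1)q$. For $i\in B$, the vectors $e_i,Te_i,\dots,T^qe_i$ are all supported in the ball of radius $R$ about $i$. Taking $v=T^je_i$ and $u=Tv$ for $j=0,\dots,q-1$ gives $\|T^qe_i\|_E\le\theta^q\|e_i\|_E$. Hence every $v\in\Re^B$ satisfies
$$\|T^qv\|_E\le\theta^q\sum_i|v_i|\,\|e_i\|_E\le2L\sqrt d\,\theta^q\|v\|_E .$$

So the eigenvalues of $T$ have modulus at most $\theta(1+\ell/b)\le b/2$. It follows that $\frac\ell2E\preceq\widetilde M\preceq2bE$. By (10), $M\approx_{8K_0}E$, and therefore $M\approx_KQ$. ∎

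The constant in this conclusion is $K$, although the graph came from a $2K$-preconditioner. This lets us improve a preconditioner.

**Lemma B.3** *Given a $2K$-preconditioner $Z$, a $K$-preconditioner $Z'$ can be computed in polynomial time.*

*Proof.* For a set $U$ of at most $t$ indices, consider the conditions
$$Z'_U\succeq\tfrac{1-\delta}2(G_U)^{-1},\qquad(Z'GZ')_U\preceq3Z'_U. \tag{11}$$
Both are convex in $Z'$. Let $\mathcal Z$ be the set of matrices $Z'\succeq0$ that have row $\ell_1$ norms at most $L^2$ and satisfy (11) for all such $U$.

*Feasibility.* The matrix $D^{-1}$ lies well inside $\mathcal Z$. First,
$$(D^{-1})_U\succeq(D_U)^{-1}\succeq(1-\delta)(G_U)^{-1}.$$
Second, if $u$ is supported on $U$, then $D^{-1}u$ is $t$-block-sparse, so
$$u^\top D^{-1}GD^{-1}u\le2u^\top D^{-1}u .$$
Finally, $D^{-1}\succeq I/L$, and its rows have $\ell_1$ norm at most $\sqrt d\,L$. Thus $\mathcal Z$ contains a neighborhood of $D^{-1}$ of radius $1/\mathrm{poly}(n,L)$ in the space of symmetric matrices.

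*Computation.* Run the ellipsoid method on $\mathcal Z$. At a query point $Z'$, first check positive semidefiniteness and the row bound. Then check (11) only on the $n$ balls of radius $2R$ in $H=H(Z,Z')$. These balls have at most $t$ elements, so any failed check gives a valid separating hyperplane. After polynomially many steps, some $Z'$ passes every check.

*Correctness.* Fix a block $B$. Let $u\in\Re^B$ be supported in a ball of radius $R$, with $u^\top D_B^{-1}u=1$. Let $U$ be the concentric ball of radius $2R$, and put $\alpha=u^\top Z'u$.

For a lower bound on $\alpha$, let $v=Y_-u$. This vector is supported in $B\cap U$, and it satisfies $u^\top v\ge1/2$ and $v^\top Gv=v^\top D_Bv\le2u^\top v$. By Cauchy–Schwarz,
$$u^\top(G_U)^{-1}u\ge\frac{(u^\top v)^2}{v^\top Gv}\ge\frac14 .$$
So (11) gives $\alpha\ge(1-\delta)/8\ge1/K_0$.

For an upper bound, let $z=Z'u$. By (11), $\|z\|_G^2\le3\alpha$. Also $\|u\|_1\le\sqrt{dL}$, so
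$$\|z\|_{\mathcal B}\le\sqrt L\,\|z\|_1\le L^{5/2}\|u\|_1\le L^4\le\sqrt t .$$
Cauchy–Schwarz and Lemma 2.1 with $S=\emptyset$ give
$$\alpha=u^\top z\le\|z\|_D\le c_0(\sqrt{3\alpha}+1).$$
Hence $\alpha\le9c_0^2=K_0$.

Lemma B.2, applied to $M=Z'_B$ and $Q=D_B^{-1}$, now gives $Z'_B\approx_KD_B^{-1}$. ∎

**The preprocessing.** We decrease the ridge parameter geometrically, as in [14]. At $\lambda=d$, the matrix $I/d$ is a $2$-preconditioner. Halve $\lambda$ until $\lambda\le1/L$, and then set $\lambda=0$. Each change alters $D$ by a factor of at most two. So a $K$-preconditioner becomes a $2K$-preconditioner, and Lemma B.3 restores the constant $K$.

After $O(\log d)$ rounds we have a $K$-preconditioner $Z$ for $\lambda=0$. Let $\mathcal U$ be the family of balls of radius $R$ in $H(Z)$.

## C Proof of Theorem 3.2

We work with $\Phi=A$ and $\lambda=0$. The change of variables preserves $\|\cdot\|_D$, $\|\cdot\|_{\mathcal B}$ and block supports.

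**Lemma C.1** *The set $\mathcal X$ contains $X^*$, and it contains $\mathbf 1_S\mathbf 1_S^\top$ for every union $S$ of blocks. Every $X\in\mathcal X$ satisfies $X_B\circ D_B\preceq KD_B$ for every block $B$.*

*Proof.* Let $u$ be supported on a set in $\mathcal U$. It is $t$-block-sparse, so
$$u^\top(X^*\circ G)u=\|u\|_D^2\le\frac{\|u\|_G^2}{1-\delta},\qquad\|u_S\|_G^2\le(1+\delta)\|u\|_D^2\le\kappa\|u\|_G^2 .$$
This proves the first statement.

Now let $X\in\mathcal X$. Its diagonal entries are at most $2/(1-\delta)$, and since $X\succeq0$, so are the absolute values of all its entries. The matrix $M=X_B\circ D_B+D_B$ therefore satisfies the hypotheses of Lemma B.2 with $Q=D_B$. Hence $M\preceq KD_B$. ∎

For $a\in\Re^n$, let
$$\omega_B(a)=\big\|D_B^{1/2}\operatorname{diag}(a)_B\,D_B^{-1/2}\big\| .$$
This is the norm of multiplication by $a$ on the block $B$, so $\|(a\circ x)_B\|_D\le\omega_B(a)\|x_B\|_D$.

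**Lemma C.2** *For all $z,a\in\Re^n$ and every block $B$,*
$$\|z\|_{\mathcal B}\le N(z)\le K\sqrt d\,\|z\|_{\mathcal B},\qquad\sum_{B'\in\mathcal B}\omega_{B'}(a)\le\sqrt K\,N'(a),\qquad N'(\mathbf 1_B)\le K^{3/2}d .$$

*Proof.* To bound $N$ and $N'$ from below, take $X=X'=X^*$, which makes all the matrices block diagonal. In $N(z)$, the block $B$ contributes a matrix of rank at most one with nuclear norm $\|z_B\|_D$. In $N'(a)$, it contributes
$$\big\|D_B^{1/2}\operatorname{diag}(a)_BZ_B^{1/2}\big\|_*\ge\omega_B(a)/\sqrt K,$$
because $Z_B\succeq D_B^{-1}/K$.

For the upper bounds, let $z$ be supported on $B$ and let $P,Q\succeq0$. The matrix $P^{1/2}\operatorname{diag}(z)Q^{1/2}$ has rank at most $d$, and its squared Frobenius norm is $z^\top(P\circ Q)z$. Hence
$$\|P^{1/2}\operatorname{diag}(z)Q^{1/2}\|_*^2\le d\,z^\top(P\circ Q)z .$$
For $X,X'\in\mathcal X$, two applications of Lemma C.1 and the Schur product theorem give
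$$X'_B\circ X_B\circ D_B\preceq K^2D_B .$$
Thus $N(z)\le K\sqrt d\,\|z\|_D$, and the triangle inequality extends the bound to all $z$. In the same way,
$$N'(\mathbf 1_B)^2\le d\max_{X,X'\in\mathcal X}\operatorname{tr}\big((X'_B\circ X_B\circ D_B)Z_B\big)\le dK^2\operatorname{tr}(D_BZ_B)\le K^3d^2 .\qquad∎$$

**The invariant.** Let $S$ be the union of the blocks supporting $x^*$. We show that $\|x-x^*\|_D\le\rho$ throughout. This holds initially, because $\|x^*\|_D\le(\|y\|_2+\epsilon)/\sqrt{1-\delta}$.

Suppose it holds at the start of an iteration. Take $a=\mathbf 1_S$ and $z=(x^*-x)_S$. Then $a\circ x+z=x^*$ and $\|z\|_{\mathcal B}\le\sqrt s\,\rho$. By Lemmas C.1 and C.2, this pair satisfies (4), so the system is feasible.

Now let $(a,z)$ be any solution of (4). Since $aa^\top\in\mathcal X$, Lemma C.1 gives $\omega_B(a)\le\sqrt K$ for every block. By Lemma C.2,
$$\sum_B\omega_B(a)^2\le\sqrt K\sum_B\omega_B(a)\le K\,N'(a)\le K^3sd .$$
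Put $h=a\circ x+z-x^*$. Outside $S$ we have $x=x-x^*$, so Cauchy–Schwarz gives
$$\|h_{S^c}\|_{\mathcal B}\le\sum_{B\not\subseteq S}\omega_B(a)\,\|(x-x^*)_B\|_D+N(z)\le2K^{3/2}\sqrt{sd}\,\rho .$$
Also $\|Ah\|_2\le2\epsilon$. Take $c_1\ge64c_0^2K^3$. Lemma 2.1 then gives
$$\|h\|_D\le2c_0\epsilon+\rho/4,$$
which is less than the updated value of $\rho$. The invariant is preserved. Solving the recurrence for $\rho$ shows that $\rho\le4c_0\epsilon+2^{-j}c_0\|y\|_2$ after $j$ iterations.

**Running time.** For $P,Q\succeq0$,
$$\|P^{1/2}\operatorname{diag}(z)Q^{1/2}\|_*=\max\Big\{\sum_iz_iW_{ii}:\ \begin{pmatrix}P&W\\W^\top&Q\end{pmatrix}\succeq0\Big\},$$
because the feasible $W$ are exactly the matrices $P^{1/2}VQ^{1/2}$ with $\|V\|\le1$. So $N$ and $N'$ are values of bounded, strictly feasible semidefinite programs of polynomial size, and the diagonal of an optimal $W$ is a subgradient.

The condition $aa^\top\in\mathcal X$ consists of the $n$ convex constraints
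$$\big\|G_U^{1/2}\operatorname{diag}(a)_U\,G_U^{-1/2}\big\|\le\sqrt{2/(1-\delta)},\qquad U\in\mathcal U .$$
The pair exhibited above satisfies these strictly. The spare $\rho/4$ in the bound on $\|h\|_D$ allows the other constraints in (4) to be relaxed slightly. Hence the ellipsoid method finds an adequate pair $(a,z)$ in time polynomial in $j$ and the input length. ∎

## D Proof of Theorem 3.3

Let $\ell=sd$. Choose $\Phi$ with $2\ell$ columns and with the positive semidefinite Gram matrix
$$G=\begin{pmatrix}I&\mathbf 1\mathbf 1^\top/\ell\\ \mathbf 1\mathbf 1^\top/\ell&I\end{pmatrix}.$$
Let $x=(\mathbf 1,0)$ and $x'=(0,\mathbf 1)$. Then $G(x-x')=0$, so $y:=\Phi x=\Phi x'$. Moreover $\|y\|_2^2=\ell$.

Let $\mathcal B$ divide the first $\ell$ columns into $s$ blocks of size $d$ and leave the other columns as singletons. Let $\mathcal B'$ do the same with the two halves exchanged. For both partitions $D=I$. The vector $x$ is $s$-block-sparse for $\mathcal B$, and $x'$ is $s$-block-sparse for $\mathcal B'$.

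If $(u,v)$ is $t$-block-sparse for $\mathcal B$, then $v$ has at most $t$ nonzero entries. Hence
$$\Big|\|\Phi(u,v)\|_2^2-\|u\|_2^2-\|v\|_2^2\Big|=\frac2\ell\,|\mathbf 1^\top u|\,|\mathbf 1^\top v|\le\sqrt{\frac t\ell}\,\big(\|u\|_2^2+\|v\|_2^2\big).$$
Since $t\le\delta^2\ell$, the partition $\mathcal B$ is $(d,t,\delta)$-admissible. By symmetry, so is $\mathcal B'$.

The decoder receives the same input in the two cases, while $\|x-x'\|_2=\sqrt2\,\|y\|_2$. Its output is therefore at distance at least $\|y\|_2/\sqrt2$ from one of $x$ and $x'$. ∎
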